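# A Priori Error Guarantees for Pilot Sampling without Confidence Bounds (Technical Report)

Claude

*Autonomous unpublished manuscript*

| Symbol | Meaning |
|---|---|
| $\mu,\ \sigma$ | population mean and standard deviation |
| $n_1,\ n$ | sizes of the pilot sample and the final sample |
| $\nu$ | degrees of freedom, $n_1-1$ |
| $\bar X,\ \hat\sigma^2$ | mean and unbiased variance of the pilot sample |
| $\bar Y_j$ | mean of the first $j$ final observations |
| $e,\ p$ | target relative error and target failure probability |
| $z_a,\ t_{\nu,a},\ \chi^2_{\nu,a}$ | $a$-quantiles of the standard normal, Student and chi-squared laws |
| $\Phi$ | standard normal distribution function |
| $K$ | pilot estimate of $\sigma/\mu$ |
| $F$ | failure event |

Table 1. Notations

## 1 SAMPLING RULE AND ERRORS

This section recalls the main theorem of the report *Online Approximate Query Processing with Pilot Sampling and Block Sampling* [2], namely its Theorem 3.1 (repeated there as Theorem 5.4). We then specify the sense in which that theorem is true, and compare our proof with earlier ones.

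**Sampling Rule.** Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent draws from one distribution with mean $\mu>0$ and finite variance $\sigma^2$. Fix $\delta_1,\delta_2,\delta_3\in(0,1)$ and write $z=z_{1-\delta_3/2}$. From the pilot sample $X_1,\dots,X_{n_1}$, where $n_1\ge2$, compute

$$U=\hat\sigma\sqrt{\frac{\nu}{\chi^2_{\nu,\delta_1}}},\qquad L=\bar X-t_{\nu,1-\delta_2}\frac{\hat\sigma}{\sqrt{n_1}},\qquad K=\frac{U}{|L|},$$

with $K=\infty$ if $L=0$. The rule of [2] for the final sample size is

$$n\ge (zK/e)^2. \tag{1}$$

**Error Semantics.** A *configuration* consists of a tolerance $e>0$, a pilot size $n_1$, and a positive integer $n$ that may be any measurable function of the pilot sample. Its failure event is

$$F=\left\{\text{(1) holds and }\left|\frac{\bar Y_n-\mu}{\mu}\right|\ge e\right\}.$$

When $n$ is chosen to satisfy (1), this is just the event that the relative error reaches $e$. The theorem of [2] asserts that

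$$\delta_1+\delta_2+\delta_3\le p\quad\Longrightarrow\quad\mathbb P[F]\le p. \tag{2}$$

**Scope.** Read literally, for every distribution and every sample size, (2) is false. Its derivation in [2] uses the limits in Lemma 2.1 of that report as though they were equalities. The theorem must therefore be understood as a large-sample statement, or as an exact statement about normal data. We prove both.

1. For every distribution with positive mean and finite variance, (2) holds once both samples are large enough, uniformly in $e$ (Theorem 3.1). The rule is unchanged, no further moment is assumed, and no error term is added to $p$. The weaker budget $\delta_3<p$ already suffices.
2. For normal data, (2) holds at every sample size, provided that the rule is used only when $L>0$ (Proposition 3.2).

Section 4 shows that none of these qualifications can be dropped. The simplification concerns the first result; the second retains the union bound of [2]. We do not treat the separate results of [2] on Bernoulli sample rates and block sampling.

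**Earlier Proofs.** The argument in [2] combines a chi-squared bound for $\sigma$, a Student bound for $\mu$ and a normal interval for $\bar Y_n$ through a union bound. PilotDB [13, Procedure 1] uses the same three-part budget. Our proof of Theorem 3.1 needs neither pilot confidence bound, and it does not split the failure event.

Choosing a sample size from a pilot goes back to Stein [11]. The idea we borrow is that a consistent estimate of scale suffices for large-sample coverage. It appears in Anscombe [1] and Chow and Robbins [6], and for relative error in Nádas [9]. The closest two-stage results we know are those of Nakayama [10] and Chang and Steland [5].

In that literature, the observations that determine the sample size also enter the estimate. The proofs therefore rest on a central limit theorem for dependent random indices [1, 5, 6] or on a functional central limit theorem [7, 10]. Here the final sample is fresh, so the standard device of conditioning on $n$ replaces those theorems. We claim no new probabilistic technique, only a shorter route to the guarantee for rule (1).

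## 2 PRELIMINARIES OF LARGE SAMPLES

This section lists the three textbook facts that we use [12, Chapter 2] and applies the first to the pilot. We write $\to_P$ for convergence in probability and $\to_d$ for convergence in distribution.

- *Law of large numbers.* Averages of i.i.d. integrable variables converge in probability to their mean.
- *Central limit theorem.* If $0<\sigma<\infty$, then $Z_j:=\sqrt j\,(\bar Y_j-\mu)/\sigma$ satisfies $\mathbb P[Z_j\le x]\to\Phi(x)$ for every $x$.
- *Slutsky's lemma.* If $A_k\to_d A$ and $B_k\to_P b$ for a constant $b$, then $A_k-B_k\to_d A-b$. Independence is not required.

**Lemma 2.1.** *As $n_1\to\infty$, we have $K\to_P\sigma/\mu$.*

*Proof.* The law of large numbers for $X_i$ and $X_i^2$ gives $\bar X\to_P\mu$ and $\hat\sigma\to_P\sigma$. By definition, the quantiles in $U$ and $L$ are those of

$$V=G_1^2+\dots+G_\nu^2\qquad\text{and}\qquad T=G_0/\sqrt{V/\nu}, \tag{3}$$

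where the $G_i$ are independent standard normals. The same law gives $V/\nu\to_P1$, and hence $T/\sqrt{n_1}\to_P0$. When variables converge in probability to a constant, so do their quantiles at any fixed level in $(0,1)$. Thus $\chi^2_{\nu,\delta_1}/\nu\to1$ and $t_{\nu,1-\delta_2}/\sqrt{n_1}\to0$. It follows that $U\to_P\sigma$ and $L\to_P\mu>0$. □

## 3 BOUNDING THE RELATIVE ERROR WITH PILOT SAMPLING

We begin with the idea of the proof and the guarantee for general distributions. The exact statement for normal data follows from the same inequality.

**Intuition.** It does not matter whether $U$ lies above $\sigma$ or $L$ lies below $\mu$. If $K$ slightly underestimates $\sigma/\mu$, the failure probability rises only slightly, whereas a union bound counts every such pilot as a certain failure. It is enough to know that $K$ is close to $\sigma/\mu$.

### 3.1 Error Guarantee for General Distributions

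**Theorem 3.1.** *Fix a distribution with $\mu>0$ and $\sigma<\infty$, and fix $\delta_1,\delta_2,\delta_3\in(0,1)$. Along any sequence of configurations with $n_1\to\infty$ and $n\to_P\infty$,*

$$\limsup\ \mathbb P[F]\le\delta_3. \tag{4}$$

*Consequently, if $\delta_1+\delta_2+\delta_3\le p$, or merely $\delta_3<p$, there is an $n_0$ such that*

$$\mathbb P[F]\le p$$

*for every configuration with $n_1\ge n_0$ and $n\ge n_0$. The threshold $n_0$ depends neither on $e$ nor on how $n$ is chosen.*

*Proof.* If $\sigma=0$, then $\mathbb P[F]=0$, so assume $\sigma>0$. On $F$, rule (1) gives

$$|Z_n|\ \ge\ e\sqrt n\,\frac{\mu}{\sigma}\ \ge\ zK\frac{\mu}{\sigma}. \tag{5}$$

The right side tends to $z$ in probability by Lemma 2.1. For the left side, $n$ is independent of the $Y_i$, so

$$\mathbb P[Z_n\le x]=\sum_{j\ge1}\mathbb P[n=j]\;\mathbb P[Z_j\le x]\longrightarrow\Phi(x).$$

Indeed, $\mathbb P[Z_j\le x]\to\Phi(x)$ as $j\to\infty$, and the weight on any finite set of indices tends to zero. By Slutsky's lemma, $|Z_n|-zK\mu/\sigma\to_d|Z|-z$, where $Z$ is standard normal. This limit has no atoms, so

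$$\mathbb P[F]\le\mathbb P\left[|Z_n|\ge zK\mu/\sigma\right]\longrightarrow\mathbb P[|Z|\ge z]=\delta_3 .$$

If no threshold $n_0$ existed, then for each $k$ there would be a configuration with $n_1,n\ge k$ and $\mathbb P[F]>p>\delta_3$. This contradicts (4). □

**Sharpness.** For $k\ge1$, let

$$n^{(k)}=\max\left\{k,\left\lceil (zK/e)^2\right\rceil\right\}$$

be the least size that satisfies (1) and is at least $k$. Set $n^{(k)}=k$ when $K=\infty$.

Suppose that $\sigma>0$, $n_1\to\infty$ and $e\to0$. Lemma 2.1 gives $n^{(1)}\to_P\infty$, so in this regime the rule itself supplies the large final sample. For $n=n^{(1)}$ and finite $K$, we have $(zK)^2\le e^2n\le(zK)^2+e^2$. The middle term of (5) therefore also tends to $z$ in probability, and the same proof gives $\mathbb P[F]\to\delta_3$. Hence the constant in (4) is exact.

### 3.2 Error Guarantee for Normal Distributions

A pilot with $L\le0$ gives no positive lower bound for $\mu$. If the exact query is run in that case, the failure event becomes $F\cap\{L>0\}$.

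**Proposition 3.2.** *For a normal distribution with $\mu,\sigma>0$, every configuration satisfies*

$$\mathbb P\left[F\cap\{L>0\}\right]\le\delta_1+\delta_2+\delta_3 .$$

*Proof.* On this event, (5) reads $|Z_n|\ge z(U/\sigma)(\mu/L)$. Hence

$$U<\sigma\qquad\text{or}\qquad L>\mu\qquad\text{or}\qquad|Z_n|\ge z. \tag{6}$$

Given the pilot, $Z_n$ is standard normal, so the third event has probability $\delta_3$.

For the other two, we use Helmert's classical transformation. Apply to $((X_i-\mu)/\sigma)_{i\le n_1}$ an orthogonal matrix with first row $(1,\dots,1)/\sqrt{n_1}$. The resulting coordinates $G_0,\dots,G_\nu$ are independent standard normals, and $G_0=\sqrt{n_1}(\bar X-\mu)/\sigma$. Since length is preserved, the variables in (3) become

$$V=\nu\hat\sigma^2/\sigma^2,\qquad T=\sqrt{n_1}(\bar X-\mu)/\hat\sigma .$$

The first two events in (6) are thus $\{V<\chi^2_{\nu,\delta_1}\}$ and $\{T>t_{\nu,1-\delta_2}\}$, with probabilities $\delta_1$ and $\delta_2$. Adding the three probabilities proves the claim. □

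## 4 LIMITS OF THE GUARANTEE

This section shows that the qualifications in Section 3 are necessary, and then that the union bound of [2] does not yield Theorem 3.1. The proofs above do not depend on it. Throughout, $\delta_1=\delta_2=\delta_3=0.01$ and $p=0.03$, so $z<2.58$.

### 4.1 Necessity of the Conditions

**Proposition 4.1.** *The following statements hold.*

*(a) No threshold $n_0$ in Theorem 3.1 works for all distributions, even among positive two-valued ones. In particular, the literal form of (2) is false.*

*(b) For a fixed distribution, a large final sample alone need not suffice.*

*(c) For a fixed distribution, a large pilot alone need not suffice.*

*(d) Proposition 3.2 is false without the condition $L>0$.*

*Proof.* Let $B$ be a Bernoulli variable with mean $q$.

(a) Fix any $n_1$, $k$ and $e\le1/2$. Take $X=1+B/q$, so that $\mu=2$, and take $n=n^{(k)}$. With probability $(1-q)^{n_1+k}$, the pilot observations and $Y_1,\dots,Y_k$ all equal $1$. In that case $K=0$, $n=k$, and the relative error is $1/2$. Thus $\mathbb P[F]\to1$ as $q\to0$.

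(b) Fix $n_1$. Take $X=1+B$, with $q$ irrational and $(1-q)^{n_1}>p$. For any $k$, the mean $\bar Y_k$ takes finitely many values, none equal to $\mu$. Choose $e>0$ smaller than all their relative errors, and take $n=n^{(k)}$. A pilot consisting of ones gives $n=k$ and certain failure, so $\mathbb P[F]>p$.

(c) Take $X=10+B$ with $q=0.1$, together with $e=0.08$ and $n=n^{(1)}$. Then $z\sigma<0.774<0.808=e\mu$. By Lemma 2.1, with probability tending to one as $n_1\to\infty$, rule (1) holds with $n=1$. Independently of the pilot, $Y_1-\mu=0.9>e\mu$ with probability $0.1$. Hence $\liminf\mathbb P[F]\ge0.1>p$.

(d) Fix $n_1$ and $e$, and take $n=n^{(1)}$. Write $X_i=\mu+\xi_i$ and $Y_i=\mu+\eta_i$ with independent standard normals $\xi_i,\eta_i$, and let $\mu\downarrow0$. The value of $U$ does not change, and almost surely $L$ has a nonzero limit, so $n$ is eventually bounded. Almost surely, every average $\bar\eta_j$ is also nonzero. Therefore (1) holds and $|\bar\eta_n|\ge e\mu$ for all sufficiently small $\mu$. Bounded convergence gives $\mathbb P[F]\to1$. □

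Part (a) is the rare-value obstruction of Bahadur and Savage [3]. A guarantee at a prescribed sample size needs more information about the distribution. For example, Hickernell et al. [8] obtain one for absolute error, with a different rule, from a known bound on the kurtosis.

### 4.2 Failure of the Chi-Squared Bound

The sensitivity of chi-squared variance bounds to kurtosis is classical [4]. We record its effect on $U$.

**Proposition 4.2.** *If $\sigma>0$ and $\kappa=\mathbb E(X-\mu)^4/\sigma^4$ lies in $(1,\infty)$, then*

$$\lim_{n_1\to\infty}\mathbb P[U<\sigma]=\Phi\left(z_{\delta_1}\sqrt{\frac{2}{\kappa-1}}\right).$$

*Proof.* We have $\nu\hat\sigma^2=\sum_i(X_i-\mu)^2-n_1(\bar X-\mu)^2$. The last term is nonnegative with expectation $\sigma^2$, so it tends to zero in probability after division by $\sqrt\nu$. The central limit theorem for $(X_i-\mu)^2$ then gives

$$\sqrt\nu\,(\hat\sigma^2/\sigma^2-1)\to_d N(0,\kappa-1).$$

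The central limit theorem for $V$ in (3) gives $\sqrt\nu\,(\chi^2_{\nu,\delta_1}/\nu-1)\to\sqrt2\,z_{\delta_1}$. Since $U<\sigma$ is equivalent to $\hat\sigma^2/\sigma^2<\chi^2_{\nu,\delta_1}/\nu$, Slutsky's lemma finishes the proof. □

For exponential data, $\kappa=9$, and the limit is about $0.12$ instead of the value $\delta_1=0.01$ used in [2, Eq. 13]. This one term of the union bound exceeds the entire budget $p=0.03$. Theorem 3.1 nevertheless bounds the limiting failure probability by $0.01$. Removing the confidence bounds thus both shortens the argument and makes it valid for every distribution in the original statement.
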